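# Tight Sample Complexity for Minimizing a Convex Population Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ samples, accelerated stochastic gradient descent minimizes a convex $H$-smooth risk to error $O(HR^2/n^2+\sigma R/\sqrt n)$, where $R$ bounds the norm of a minimizer and $\sigma^2$ bounds the gradient variance. The first term is usually viewed as the price of looking at each sample through a single gradient. We prove that in high dimension every learner pays it, even one that sees the entire sampled loss functions and has unlimited computation. This holds for every $\sigma>0$, however small, and it determines the dimension-free minimax risk up to a constant factor. Only logarithmic factors are lost if every individual loss must be smooth. Consequently, the nearly smoothness-free sample bound of Foster et al. (COLT 2019) for finding stationary points cannot be extended to nonconvex losses. We also show that a logarithmic dependence on smoothness is necessary for convex losses, which answers a second question of theirs.

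## 1 Introduction

In *stochastic convex optimization*, a learner receives independent examples $z_1,\dots,z_n$ from an unknown distribution $P$ and tries to minimize the convex *population risk*

$$F(x)=\mathbb E_{z\sim P}\,f(x;z),\qquad x\in\mathbb R^d .$$

Suppose that $F$ is $H$-smooth, that it has a minimizer of norm at most $R$, and that $\nabla f(x;z)$ has variance at most $\sigma^2$ at every $x$. Lan's accelerated method [10] evaluates one gradient per example and returns $\hat x$ with

$$\mathbb E F(\hat x)-\min F=O\Big(\frac{HR^2}{n^2}+\frac{\sigma R}{\sqrt n}\Big).\tag{1}$$

This guarantee does not depend on $d$, and it does not require the individual losses to be convex.

The two terms of (1) are known to be optimal in different senses. The second is a statistical limit, valid for all learners. The first is known to be necessary for algorithms that make $n$ local queries [12, 13]. A learner who owns the examples is under no such restriction. It can make many passes, solve empirical problems exactly, or inspect each loss everywhere. When $\sigma=0$, one example reveals the minimizer.

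Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth [7] studied this distinction for the task of finding $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. They showed that local methods need $\tilde\Theta(\sqrt{HR/\epsilon}+\sigma^2/\epsilon^2)$ queries. In contrast, if every loss is convex, then

$$O\Big(\frac{\sigma^2}{\epsilon^2}\log^3\frac{HR}{\epsilon}\Big)\tag{2}$$

examples suffice. Their lower bound for arbitrary learners is $\Omega(\sigma^2/\epsilon^2)$. They raised two questions.

1. Can the convexity assumption on the individual losses be removed?
2. Is smoothness needed at all in the statistical model?

To our knowledge, no lower bound that grows with $H$ was known for arbitrary learners in this model.

### 1.1 Our Contributions

We answer both questions for dimension-free bounds. The starting point is the following observation.

> *A variance bound says that a sampled loss is accurate at each fixed point. It says nothing about points chosen after the sample is seen. So one loss can be a nearly noiseless sample of many convex risks whose minimizers are far apart.*

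We turn this into a transfer theorem (Theorem 1). It takes a chain function of the kind used in oracle lower bounds and builds a learning problem in which each example reveals at most eight links of the chain. The population risk matches the chain function up to second derivatives, which lets us keep it exactly convex. Our results are as follows.

- **Minimax rates.** For every $0<\sigma\le HR\sqrt n$, the bound (1) is optimal among all learners up to a constant factor. We also obtain tight bounds for strongly convex risks and for Lipschitz risks (Theorem 2 and Corollaries 1 and 2).
- **Stationary points.** The sample complexity is $\tilde\Theta(\sqrt{HR/\epsilon}+\sigma^2/\epsilon^2)$. Its dependence on $H$ is exponentially worse than in (2), so the answer to the first question is no.
- **Smooth losses.** The lower bounds persist, up to logarithmic factors, when every loss is $H$-smooth (Theorem 3). For small $\sigma$, our logarithmic factor for the excess risk is optimal (Proposition 1).
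- **Convex losses.** Finding a stationary point requires $\Omega(\sigma^2\epsilon^{-2}\log(HR/\epsilon))$ examples even when every loss is convex (Theorem 4). So the answer to the second question is yes.

### 1.2 Related Works

**Oracle lower bounds.** The hard functions that we transfer are due to Nemirovski and Yudin [12] and Nesterov [13]. The notion of a robust zero-chain comes from Carmon et al. [4], and the use of a flat zone in each link comes from Woodworth and Srebro [18]. We also use the device of making informative examples rare, as in Arjevani et al. [3]. Those lower bounds hide directions from an algorithm with few queries, and they do not apply when each loss can be inspected everywhere for free. The recent bounds of Chen et al. [5] allow samples to be reused, but charge for every evaluation.

**Failure of particular learners.** Empirical risk minimization can fail in stochastic convex optimization [6, 17]. Sekhari, Sridharan and Kale [15] showed that its regularized versions can fail when only the population risk is convex. Livni [11] bounded the sample cost of supplying accurate gradients along an optimization path. Areces, Duchi and Sommers [2] studied stationarity for nonsmooth convex problems and showed that empirical minimizers can be far from stationary. These lower bounds concern particular methods. Our random erasure of coordinates is borrowed from Shalev-Shwartz et al. [17], and the loss in Theorem 4 is a smoothed form of their example with an unknown center.

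**Convex sums of nonconvex functions.** The setting of Theorem 3 is the statistical counterpart of the finite-sum problem studied in [1, 16], where the cost is the number of gradient evaluations.

## 2 Preliminaries

Vectors and tensors carry the Euclidean norm, and derivatives carry the operator norm. We write $\mathbb B(r)$ for the ball of radius $r$ around the origin. A function is $H$-*smooth* if its gradient is $H$-Lipschitz. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change.

**Assumption 1 (Bounded Variance).** Each $f(\cdot;z)$ is differentiable, and $\mathbb E_z\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ for every $x$ in the domain.

The domain is $\mathbb R^d$, except in Corollary 2. A *learner* is any randomized map from $(z_1,\dots,z_n)$ to a point $\hat x$ of the domain. It knows $f$, so this is the global oracle model of [7].

A *family* consists of one loss $f$ and finitely many distributions $P_\xi$, all known to the learner. In our lower bounds, probabilities are over a uniformly random index $\xi$, the examples, and the learner's coins. We write $x^*$ for the minimizer of the resulting risk.

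**Definition 1 (Robust Zero-Chain).** A function $\varphi:\mathbb R^T\to\mathbb R$ is a robust zero-chain with margin $\delta>0$ if, for every $1\le j\le T$,

$$|a_i|\le\delta\ \text{ for all } i\ge j\quad\Longrightarrow\quad \varphi(a)=\varphi(a_1,\dots,a_j,0,\dots,0).$$

We call a random $C^2$ function $g_z$ *$\gamma$-close* to $g$ on a set if, for every fixed $x$ in the set and every fixed unit vector $u$, each of

$$|g_z(x)-g(x)|,\qquad \|\nabla g_z(x)-\nabla g(x)\|,\qquad |u^\top(\nabla^2g_z(x)-\nabla^2g(x))u|$$

has second moment at most $\gamma^2$. In that case the value, gradient and Hessian of $\mathbb E g_z-g$ all have norm at most $\gamma$ on the set.

**Definition 2 (Encoding).** An $(r,\gamma,k)$-encoding of $\varphi$ against $n$ examples consists of functions $g_z:\mathbb R^d\to\mathbb R$, indexed by a finite set, and finitely many pairs $(P_\xi,U_\xi)$. Each matrix $U_\xi=[v_1,\dots,v_T]$ has orthonormal columns, and we require the following.

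- **(a)** For every $\xi$, the function $g_z$ with $z\sim P_\xi$ is $\gamma$-close to $x\mapsto\varphi(U_\xi^\top x)$ on $\mathbb B(r)$.
- **(b)** Every learner with $n$ examples satisfies $\sum_{j>k}\langle\hat x,v_j\rangle^2\le\gamma^2\|\hat x\|^2$ with probability at least $0.9$.

## 3 Encoding Construction

We first describe the hidden directions and the examples. Section 3.1 then shows that they encode every sufficiently smooth robust zero-chain.

**Hidden directions.** Fix $T\ge1$, an odd integer $M\ge3$, and $\eta\in(0,1)$. Put $m_j=2M^{j-1}$ and $D=2m_T$. Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. For $\xi\in\{\pm1\}^D$, define the unit vectors

$$\theta=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt D}\sum_{i=1}^D\xi_ie_i\Big),\qquad v_j=\theta^{\otimes m_j}\in V_j:=(\mathbb R^{D+1})^{\otimes m_j}.$$

The parameter space is $\mathbb R^d=V_1\oplus\dots\oplus V_T$, and $U=U_\xi=[v_1,\dots,v_T]$. Note that $v_{j+1}=v_j^{\otimes M}$.

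**Examples.** Algorithm 1 defines $P_\xi$ and $g_z$. It uses a function $h:\mathbb R^d\to\mathbb R$, chosen later, which does not depend on $\xi$.

> **Algorithm 1: Drawing One Example**
>
> **Input:** the hidden signs $\xi$, the erasure rate $\eta$, and the function $h$.
>
> 1. Independently for $i=1,\dots,D$, set $z_i=0$ with probability $\eta$, and $z_i=\xi_i$ otherwise.
> 2. Let $\pi_z$ be the orthogonal projector onto the span of $e_0+D^{-1/2}\sum_iz_ie_i$ and $\{e_i:z_i=0\}$.
> 3. Let $\Pi_z=\bigoplus_{j=1}^T\pi_z^{\otimes m_j}$.
>
> **Output:** the example $z$, with the function $g_z(x)=h(\Pi_zx)$.

**Remark 1.** After $n$ examples, about an $\eta^n$ fraction of the signs is still unknown. Passing from $v_j$ to $v_{j+1}$ multiplies small squared errors by about $M$. Each example should therefore reveal about $\log(1/\eta)/\log M$ of the directions.

### 3.1 Theoretical Analysis

**Theorem 1.** *Let $\varphi$ be a $C^3$ robust zero-chain. For all $r,\gamma>0$ and $n\ge1$, there is an $(r,\gamma,8n)$-encoding of $\varphi$ against $n$ examples.*

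The proof uses four lemmas. The first says that $\Pi_z$ acts on any fixed vector almost like $UU^\top$, however large the tensor powers are.

**Lemma 1.** *For every $\xi$ and every fixed $w\in\mathbb R^d$, we have $\mathbb E_z\|(\Pi_z-UU^\top)w\|^2\le2\eta\|w\|^2$.*

*Proof.* Let $S$ be the set of erased coordinates and let $A=\theta\theta^\top$. The range of $\pi_z$ is $\mathrm{span}\{\theta\}+\mathbb R^S$. Hence $\pi_z-A$ is the orthogonal projector onto $\{s-As:s\in\mathbb R^S\}$.

The restriction of $\theta$ to $S$ has squared norm at most $1/2$, so $\|s-As\|^2\ge\|s\|^2/2$ for $s\in\mathbb R^S$. For $u\perp\theta$ we have $\langle u,s-As\rangle=\langle u_S,s\rangle$. Therefore $\|(\pi_z-A)u\|^2\le2\|u_S\|^2$, and taking expectations gives

$$\mathbb E(\pi_z-A)\preceq2\eta(I-A).$$

For any $m$, telescoping yields

$$\pi_z^{\otimes m}-A^{\otimes m}=\sum_{l=1}^mA^{\otimes(l-1)}\otimes(\pi_z-A)\otimes\pi_z^{\otimes(m-l)}\preceq\sum_{l=1}^mA^{\otimes(l-1)}\otimes(\pi_z-A)\otimes I .$$

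The expectation of the right side is at most

$$2\eta\sum_{l=1}^m A^{\otimes(l-1)}\otimes(I-A)\otimes I=2\eta(I-A^{\otimes m})\preceq2\eta I.$$

Thus $\mathbb E(\Pi_z-UU^\top)\preceq2\eta I$. The lemma follows because $\Pi_z-UU^\top$ is an orthogonal projector. $\square$

**Lemma 2.** *Suppose that $h$ is $C^3$ and that its derivatives of orders $1,2,3$ have norm at most $\Lambda$ on $\mathbb B(r)$. Then $g_z$ is $\sqrt{2\eta}\,\Lambda(r+2)$-close to $g(x)=h(UU^\top x)$ on $\mathbb B(r)$.*

*Proof.* Write $W=\Pi_z-UU^\top$. Fix $x\in\mathbb B(r)$ and a unit vector $u$. Both $\Pi_zx$ and $UU^\top x$ lie in $\mathbb B(r)$, so the chain rule gives

$$\begin{aligned}
|g_z(x)-g(x)|&\le\Lambda\|Wx\|,\\
\|\nabla g_z(x)-\nabla g(x)\|&\le\Lambda\|Wx\|+\|W\nabla h(UU^\top x)\|,\\
|u^\top(\nabla^2g_z(x)-\nabla^2g(x))u|&\le\Lambda\|Wx\|+2\Lambda\|Wu\|.
\end{aligned}$$

The vectors $x$, $u$ and $\nabla h(UU^\top x)$ do not depend on $z$. Apply Lemma 1 to each of them. $\square$

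Next we show that the later directions cannot be learned. We read $0/0$ as $0$.

**Lemma 3.** *Every learner with $n$ examples satisfies, for every $j$,*

$$\mathbb E\,\frac{\langle\hat x,v_j\rangle^2}{\|\hat x\|^2}\le\exp(-m_j\eta^n/4).$$

*Proof.* Let $\mathcal Z$ denote the examples and the learner's coins. Given $\mathcal Z$, the signs erased in all $n$ examples are independent and uniform. Draw $\xi'$ from this conditional law, independently of $\xi$, and define $\theta'$ and $v_j'$ from it. Bounding the operator norm by the Frobenius norm, we get

$$\mathbb E\Big[\frac{\langle\hat x,v_j\rangle^2}{\|\hat x\|^2}\,\Big|\,\mathcal Z\Big]\le\big\|\mathbb E[v_jv_j^\top\mid\mathcal Z]\big\|_F=\mathbb E\big[\langle\theta,\theta'\rangle^{2m_j}\mid\mathcal Z\big]^{1/2}.$$

We have $\langle\theta,\theta'\rangle=1-B/D$, where $B$ counts the coordinates in which $\xi$ and $\xi'$ differ. Unconditionally, $B$ is binomial with parameters $D$ and $p=\eta^n/2$. Since $2m_j\le D$ and $1-e^{-s}\ge s/2$ on $[0,1]$,

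$$\mathbb E(1-B/D)^{2m_j}\le\mathbb Ee^{-2m_jB/D}=\big(1-p(1-e^{-2m_j/D})\big)^D\le e^{-pm_j}.$$

Jensen's inequality completes the proof. $\square$

By Lemma 3 and Markov's inequality, property (b) of Definition 2 holds whenever

$$T\exp(-M^k\eta^n/2)\le\gamma^2/10.\tag{3}$$

It remains to find one function $h$ with $h(U_\xi a)=\varphi(a)$ for all $\xi$. Its derivatives may grow with $M$, but the exponent must not depend on $T$. This is where the chain property is used.

We need a map that undoes an odd tensor power. For a Euclidean space $V$, an odd number $N=2l+1$, and $u\in V^{\otimes N}$, define $\Gamma_N(u)\in V$ by

$$\Gamma_N(u)_\alpha=\sum_{\beta,\beta',\kappa}u_{\alpha\beta\beta'}\,u_{\beta\kappa}\,u_{\beta'\kappa}.$$

Here $\alpha$ is a single index, $\beta$ and $\beta'$ are $l$-tuples of indices, and $\kappa$ is an $(l+1)$-tuple. Two applications of Cauchy–Schwarz show that the underlying trilinear map has norm at most $1$. Also $\Gamma_N(v^{\otimes N})=v$ for every unit vector $v$.

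**Lemma 4.** *Let $\varphi$ be a $C^3$ robust zero-chain with margin $\delta$, and let $r>0$. There is a number $K=K(\varphi,\delta,T,r)$ with the following property. For every odd $M\ge3$ there is a $C^3$ function $h$ such that $h(U_\xi a)=\varphi(a)$ for all $\xi$ and $a$, and whose derivatives of orders $1,2,3$ have norm at most $KM^3$ on $\mathbb B(r)$.*

*Proof.* Write $y=(y_1,\dots,y_T)$ with $y_i\in V_i$. Since $m_i$ is even, we can view $Y_i=y_i/\|y_i\|$ as a square matrix when $y_i\ne0$. Put $u_i=\operatorname{tr}(Y_i^3)\,Y_i$. Then $\|u_i\|\le1$. As a matrix, $v_i$ is a rank-one orthogonal projector, so $u_i=v_i$ whenever $y_i$ is a nonzero multiple of $v_i$.

For $i\ge1$ and $y_i\neq0$, define $a^{(i)}(y)\in\mathbb R^T$ by

$$a^{(i)}_j(y)=\begin{cases}\langle y_j,\Gamma_{M^{i-j}}(u_i)\rangle,&j\le i,\\ \langle y_j,u_i^{\otimes M}\rangle,&j=i+1,\\ 0,&j>i+1.\end{cases}$$

In the first case we identify $V_i$ with $V_j^{\otimes M^{i-j}}$. Also put $a^{(0)}(y)=(2\langle y_1,e_0\otimes e_0\rangle,0,\dots,0)$. If $y=U_\xi a$, then $a^{(i)}(y)$, whenever it is defined, equals $a$ with all coordinates beyond $i+1$ set to zero.

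Take a smooth function $b:\mathbb R\to[0,1]$ with $b(t)=0$ for $t\le\delta/2$ and $b(t)=1$ for $t\ge\delta$. The weights

$$w_0(y)=\prod_{l\ge1}\big(1-b(\|y_l\|)\big),\qquad w_i(y)=b(\|y_i\|)\prod_{l>i}\big(1-b(\|y_l\|)\big)\quad(i\ge1)$$

sum to one. Define

$$h(y)=\sum_{i=0}^Tw_i(y)\,\varphi\big(a^{(i)}(y)\big),$$

where the summand with index $i\ge1$ is zero when $\|y_i\|\le\delta/2$. This function is $C^3$.

Let $y=U_\xi a$ and suppose that $w_i(y)>0$. Then $|a_l|<\delta$ for all $l\ge i+1$, so Definition 1 gives $\varphi(a^{(i)}(y))=\varphi(a)$. For $i=T$ this equality is immediate. Hence $h(U_\xi a)=\varphi(a)$.

We now bound the derivatives of orders $s\le3$.

- On $\{\|y_i\|\ge\delta/2\}$, the derivatives of $Y_i$ and of $b(\|y_i\|)$ are bounded in terms of $\delta$ alone, in every dimension.
- The maps $Y\mapsto\operatorname{tr}(Y^3)$ and $\Gamma_N$ come from trilinear maps of norm at most $1$.
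- On the unit ball, the $s$-th derivative of $u\mapsto u^{\otimes M}$ has norm at most $M^s$.

So the $s$-th derivative of $a^{(i)}$ is at most $K'M^s$ on the part of $\mathbb B(r)$ where it is used, with $K'$ independent of $M$. The values of $a^{(i)}$ there lie in $[-2r,2r]^T$, on which $\varphi$ and its first three derivatives are bounded. The chain and product rules give the bound $KM^3$. $\square$

*Proof of Theorem 1.* Take $h$ from Lemma 4 and set $\eta=M^{-7}$. We have $h(UU^\top x)=\varphi(U^\top x)$. By Lemma 2, property (a) holds with error $\sqrt2K(r+2)M^{-1/2}$. For $k=8n$, the left side of (3) is $T\exp(-M^n/2)$. Both quantities tend to zero as $M\to\infty$, so every sufficiently large odd $M$ works. $\square$

## 4 Sample Complexity Bounds and Applications

### 4.1 Convex and Strongly Convex Risks

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $\lambda,R,\sigma>0$, $H\ge C\lambda$ and $n\ge1$. There is a family satisfying Assumption 1 in which every risk is $H$-smooth and $\lambda$-strongly convex on $\mathbb R^d$, with $\|x^*\|\le R$ and $F(0)-F(x^*)\le4\lambda R^2$. On this family, every learner with $n$ examples satisfies, with probability at least $0.9$,*

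$$\|\hat x-x^*\|\ge\frac R4\exp\big(-Cn\sqrt{\lambda/H}\big).$$

**The chain.** Fix $\omega\in(0,1/2]$, an integer $k\ge1$, and $\gamma>0$. Put

$$q=1-\omega,\qquad\mu=\omega^2/q,\qquad\rho=\omega^{-1/2},\qquad T=k+\lceil1/\omega\rceil,\qquad\delta=\gamma/\sqrt T.$$

Fix an even $C^\infty$ function $\psi_1$ that vanishes on $[-2,2]$, has $0\le\psi_1''\le1$, and has $\psi_1''=1$ outside $[-3,3]$. Let $\psi(t)=\delta^2\psi_1(t/\delta)$, so that $|\psi'(t)-t|\le3\delta$. Define

$$\varphi(a)=-\omega a_1+\sum_{j=1}^{T-1}\psi(a_j-a_{j+1})+\omega\,\psi(a_T).\tag{4}$$

This is a convex, $5$-smooth, robust zero-chain with margin $\delta$.

Let $a^\circ=(q,q^2,\dots,q^T)$. If $\psi(t)$ were $t^2/2$, then $\nabla\varphi(a^\circ)+\mu a^\circ$ would vanish. Indeed, its first and last coordinates would be multiples of $-\omega+\omega q+\omega^2=0$, and its other coordinates would be multiples of $\omega^2-(1-q)^2=0$. Each coordinate of $\nabla\varphi$ contains two values of $\psi'$. Therefore

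$$\|\nabla\varphi(a^\circ)+\mu a^\circ\|\le6\delta\sqrt T=6\gamma.\tag{5}$$

Summing geometric series, and using $1/6\le q^2/(1+q)\le1/2$ and $q^{2(T-k)}\le e^{-2}$, we also get

$$\|a^\circ\|\le\rho/\sqrt2,\qquad\Big(\sum_{j>k}(a_j^\circ)^2\Big)^{1/2}\ge q^k\rho/3.\tag{6}$$

**The loss.** An encoding is accurate only on a ball, so we cut it off. Let $\chi(x)=\chi_1(\|x\|/\rho)$, where $\chi_1$ is a fixed smooth function that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Given an encoding of (4), define

$$f(x;z)=\chi(x)g_z(x)+C_0(\|x\|-\rho)_+^2+\frac\mu2\|x\|^2.\tag{7}$$

**Lemma 5.** *There are absolute constants $C_0,C_1,H_0\ge1$ and $c_1>0$ with the following property. Suppose that $\gamma\le c_1\omega^2q^k$ and that (7) is built from a $(3\rho,\gamma,k)$-encoding of (4) against $n$ examples. Then:*

1. *Every risk is $H_0$-smooth and $(\omega^2/2)$-strongly convex, and Assumption 1 holds with $\sigma=C_1\gamma$.*
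2. *We have $\|x^*\|\le\rho$ and $F(0)-F(x^*)\le2\omega$.*
3. *Every learner with $n$ examples has $\|\hat x-x^*\|\ge q^k\rho/4$ with probability at least $0.9$.*

*Proof.* Let $g(x)=\varphi(U^\top x)$. On $\mathbb B(3\rho)$ we have $|g|\le C\rho^2$, $\|\nabla g\|\le C\rho$ and $\|\nabla^2g\|\le5$. Also $\|\nabla\chi\|\le C/\rho$ and $\|\nabla^2\chi\|\le C/\rho^2$. Hence $\|\nabla^2(\chi g)\|$ is bounded everywhere by an absolute constant, which we take as $C_0$.

The function $C_0(\|x\|-\rho)_+^2$ is convex and $2C_0$-smooth, and its Hessian is at least $C_0I$ when $\|x\|\ge2\rho$. On $\mathbb B(2\rho)$, the function $\chi g=g$ is convex. It follows that

$$F_1=\chi g+C_0(\|\cdot\|-\rho)_+^2$$

has a nondecreasing derivative along every line. So $F_1$ is convex and $3C_0$-smooth.

Since $\rho\ge1$, the product rule shows that $\chi g_z$ is $C_1\gamma$-close to $\chi g$ on all of $\mathbb R^d$, for an absolute constant $C_1$. This gives the variance bound. It also gives

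$$F=F_1+\frac\mu2\|\cdot\|^2+e,\qquad\|\nabla e\|\le C_1\gamma,\qquad\|\nabla^2e\|\le C_1\gamma .$$

Choose $c_1=1/(100(6+C_1))$, so that $(6+C_1)\gamma\le\mu q^k/100$. Then $F$ is $(\mu/2)$-strongly convex and $(3C_0+1)$-smooth. This proves part 1.

Let $x^\circ=Ua^\circ\in\mathbb B(\rho)$. By (5), we have $\|\nabla F(x^\circ)\|\le(6+C_1)\gamma$. Strong convexity gives

$$\|x^*-x^\circ\|\le q^k/50,$$

and hence $\|x^*\|\le\rho$ by (6). Since $\nabla F(0)=-\omega v_1+\nabla e(0)$, convexity gives

$$F(0)-F(x^*)\le\omega\langle v_1,x^*\rangle+C_1\gamma\rho\le\omega\Big(1+\frac1{50}\Big)+\frac{\mu\rho}{100}\le2\omega.$$

This proves part 2.

Finally, suppose that the event in Definition 2(b) occurs. If $\|\hat x\|\ge2\rho$, then $\|\hat x-x^*\|\ge\rho$. Otherwise, projecting onto $v_{k+1},\dots,v_T$ and using (6), we obtain

$$\|\hat x-x^*\|\ge q^k\rho/3-2\gamma\rho-q^k/50\ge q^k\rho/4.\qquad\square$$

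*Proof of Theorem 2.* Set $\omega=\sqrt{2H_0\lambda/H}$, which is at most $1/2$ when $C\ge8H_0$. Set $k=8n$ and

$$\gamma=\min\{c_1\omega^2q^k,\ \sigma/(C_1HR)\}.\tag{8}$$

Theorem 1 supplies the encoding required by Lemma 5. Replace the loss (7) by

$$\frac{HR^2}{H_0\rho^2}\,f\Big(\frac{\rho x}R;z\Big).\tag{9}$$

The new risk is $H$-smooth and $\lambda$-strongly convex. Its minimizer has norm at most $R$, and its initial gap is at most $2\omega^2HR^2/H_0=4\lambda R^2$. The gradient variance is at most $(C_1HR\gamma)^2\le\sigma^2$. The learner's error is at least $q^kR/4\ge e^{-16\omega n}R/4$ with probability at least $0.9$. $\square$

In the following corollaries, the worst case is taken over all dimensions and all instances satisfying Assumption 1.

**Corollary 1.** *Let $\sigma>0$, and let the risk be convex and $H$-smooth.*

1. *If a minimizer has norm at most $R$ and $\sigma\le HR\sqrt n$, the minimax expected excess risk is*
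$$\Theta\Big(\frac{HR^2}{n^2}+\frac{\sigma R}{\sqrt n}\Big).$$
2. *If the risk is $\lambda$-strongly convex, $H\ge C\lambda$, and the initial gap is at most $\Delta$, the sample complexity of expected excess risk $\epsilon\le c\Delta$ is*
$$\Theta\Big(\sqrt{\frac H\lambda}\log\frac\Delta\epsilon+\frac{\sigma^2}{\lambda\epsilon}\Big).$$
3. *If a minimizer has norm at most $R$ and $\epsilon\le cHR$, the sample complexity of $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ is*
$$\tilde\Theta\Big(\sqrt{\frac{HR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big).$$
*If instead the initial gap is at most $\Delta$ and $\epsilon^2\le cH\Delta$, the first term becomes $\sqrt{H\Delta}/\epsilon$.*

*Proof.* The three upper bounds are those of [10], [8] and [7], respectively. The terms containing $\sigma$ are the known statistical lower bounds, which hold for arbitrary learners [7, 12].

For the other terms, strong convexity gives

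$$F(\hat x)-F(x^*)\ge\frac\lambda2\|\hat x-x^*\|^2,\qquad\|\nabla F(\hat x)\|\ge\lambda\|\hat x-x^*\|.\tag{10}$$

Part 2 follows from Theorem 2 with $R^2=\Delta/(4\lambda)$. For parts 1 and 3, apply Theorem 2 with $\lambda=H/(Cn^2)$. With probability at least $0.9$, the excess risk is at least $cHR^2/n^2$ and the gradient norm is at least $cHR/n^2$. Taking $R^2=\Delta/(4\lambda)$ turns the last bound into $c\sqrt{H\Delta}/n$. $\square$

**Lipschitz risks.** Theorem 1 also applies when no bound on smoothness is imposed.

**Corollary 2.** *Let the domain be $\mathbb B(R)$, and let the risk be convex and $G$-Lipschitz on it. For every $0<\sigma\le G$, the minimax expected excess risk is $\Theta(GR/\sqrt n)$.*

*Proof.* Projected stochastic gradient descent gives the upper bound. For the lower bound, rescale so that $R=1$ and $G=2$. Let $T=8n+1$, $\delta=1/(14T^{3/2})$ and $\gamma=\min\{\delta,\sigma\}$. Define

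$$\varphi(a)=\mathbb E_\zeta\max_{j\le T}\,(a_j+\zeta_j-4j\delta),$$

where $\zeta$ has a smooth density supported in $[-\delta/2,\delta/2]^T$. This function is convex, $C^\infty$ and $1$-Lipschitz. If $|a_i|\le\delta$ for all $i\ge j$, then term $j$ exceeds every later term. So $\varphi$ is a robust zero-chain.

Take a $(1,\gamma,8n)$-encoding and let $f(x;z)=g_z(x)+\gamma\|x\|^2/2$. On $\mathbb B(1)$, the risk is convex and $2$-Lipschitz, and the variance is at most $\gamma^2$. At $x=-T^{-1/2}\sum_jv_j$ we have $F(x)\le-T^{-1/2}$. With probability at least $0.9$, the learner has $|\langle\hat x,v_T\rangle|\le\delta$, and then $F(\hat x)\ge-7T\delta=-T^{-1/2}/2$. $\square$

### 4.2 Smooth Losses

The losses in Theorem 2 can be much less smooth than their mean, because $M$ is large. We now take $M=3$ and use a function $h$ designed for the chain (4).

**Theorem 3.** *Let $H,R,\sigma>0$ and $n\ge1$, and put $\ell=\log(2n+HR/\sigma)$. There is a family satisfying Assumption 1 in which every loss is $H$-smooth and every risk is convex with $\|x^*\|\le R$. On this family, every learner with $n$ examples satisfies, with probability at least $0.9$,*

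$$F(\hat x)-F(x^*)\ge\frac{cHR^2}{n^2\ell^2}\qquad\text{and}\qquad\|\nabla F(\hat x)\|\ge\frac{cHR}{n^2\ell^2}.$$

**Lemma 6.** *Let $M=3$ and let $\varphi$ be given by (4). There is a $C^3$ function $h$ with $h(U_\xi a)=\varphi(a)$ for all $\xi$ and $a$. It satisfies $h(0)=0$ and $\|\nabla h(0)\|\le1$, and everywhere $\|\nabla^2h\|\le C$ and $\|\nabla^3h\|\le C/\delta$.*

*Proof.* For $y\in V_j$ and $y'\in V_{j+1}=V_j^{\otimes3}$, put $t=(\|y\|^2+\|y'\|^2)^{1/2}$. Define

$$Q(y,y')=t^2-\frac2{t^2}\Big(\langle y',y^{\otimes3}\rangle+\langle y,\Gamma_3(y')\rangle\Big),\qquad Q(0,0)=0.$$

At $(y,y')=(av_j,a'v_{j+1})$, the expression in parentheses equals $a^3a'+aa'^3=aa't^2$. Hence $Q=(a-a')^2$ there.

In general, that expression has absolute value at most $\|y\|\|y'\|t^2$, so $0\le Q\le2t^2$. It is a sum of two quartic forms of norm at most $1$. Therefore $\|\nabla^sQ\|\le Ct^{2-s}$ for $s\le3$ and $t>0$, in every dimension. In particular, $Q$ is nonnegative with a $C$-Lipschitz gradient, which implies $\|\nabla Q\|^2\le CQ$.

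Let $\Psi(\tau)=\psi(\sqrt\tau)$. It vanishes for $\tau\le4\delta^2$. For $\tau\ge9\delta^2$ it has the form $\tau/2-c'\delta\sqrt\tau+c''\delta^2$ with absolute constants $c',c''$. Together with scaling on the interval between, this shows that $|\Psi^{(s)}(\tau)|\le C\tau^{1-s}$ for $s=1,2,3$. Wherever $Q\ge4\delta^2$, the chain rule gives

$$\|\nabla^2(\Psi\circ Q)\|\le C,\qquad\|\nabla^3(\Psi\circ Q)\|\le C\big(Q^{-1/2}+t^{-1}\big)\le C/\delta.$$

Elsewhere, including near the origin, $\Psi\circ Q$ vanishes. The same bounds hold for $\Psi(\|y\|^2)$. Now set

$$h(y)=-2\omega\langle y_1,e_0\otimes e_0\rangle+\sum_{j=1}^{T-1}\Psi\big(Q(y_j,y_{j+1})\big)+\omega\Psi(\|y_T\|^2).$$

Then $h(U_\xi a)=\varphi(a)$. The terms with even $j$ involve disjoint blocks, and so do the terms with odd $j$. Summing them therefore increases the derivative bounds only by a constant factor. $\square$

*Proof of Theorem 3.* Let $k=\lceil C_2n\ell\rceil$ for a large absolute constant $C_2$, and let $\omega=1/(2k)$. Then $T=3k$, $\rho=\sqrt{2k}$ and $q^k\ge1/2$. Choose $\gamma$ by (8), and run Algorithm 1 with $M=3$ and the function $h$ of Lemma 6.

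On $\mathbb B(3\rho)$, the first three derivatives of $h$ are bounded by $\Lambda=C\sqrt k/\gamma$. Set

$$\eta=\frac{\gamma^2}{2\Lambda^2(3\rho+2)^2}.$$

Lemma 2 gives property (a) of Definition 2. Condition (3) becomes

$$k\log3\ge n\log(1/\eta)+\log\big(2\log(10T/\gamma^2)\big).$$

The right side is at most $Cn\log(2k+HR/\sigma)\le Cn(\ell+\log C_2)$, with $C$ independent of $C_2$. So the condition holds when $C_2$ is large, and we have a $(3\rho,\gamma,k)$-encoding.

Since $\|\Pi_z\|\le1$, Lemma 6 gives $|g_z|\le C\rho^2$, $\|\nabla g_z\|\le C\rho$ and $\|\nabla^2g_z\|\le C$ on $\mathbb B(3\rho)$, for every $z$. Thus every loss (7) is $H_0$-smooth, after enlarging the absolute constant $H_0$.

Apply Lemma 5 and the rescaling (9). The risk is $\lambda$-strongly convex with $\lambda=H/(8H_0k^2)$, and $\|\hat x-x^*\|\ge R/8$ with probability at least $0.9$. The theorem follows from (10). $\square$

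Some logarithmic loss is unavoidable for smooth losses. The next bound, proved in Appendix A, matches the excess risk in Theorem 3 up to a constant factor.

**Proposition 1.** *Suppose that Assumption 1 holds, every loss is $H$-smooth, and the risk is convex with a minimizer of norm at most $R$. If $HR/\sigma\ge(5n)^4$, some learner with $n$ examples has expected excess risk*

$$O\Big(\frac{HR^2}{n^2\log^2(HR/\sigma)}\Big).$$

### 4.3 Convex Losses

For convex losses, (2) rules out a polynomial dependence on $H$. Erasures alone force a logarithmic one.

**Theorem 4.** *Let $0<\epsilon\le\min\{\sigma/4,HR/256\}$. There is a family in dimension at most $(HR/\epsilon)^2$, satisfying Assumption 1, in which every loss is convex and every risk is $H$-smooth with $\|x^*\|=R$. On this family, every learner with*

$$n\le\frac{\sigma^2}{320\,\epsilon^2}\log_2\frac{HR}\epsilon$$

*examples has $\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $0.9$.*

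*Proof.* Put

$$k=\lfloor2\log_2(HR/\epsilon)\rfloor-7,\qquad D=2^{k+3},\qquad\tau=4\epsilon/H,\qquad p=16\epsilon^2/\sigma^2.$$

Then $k\ge\log_2(HR/\epsilon)$, $R/\sqrt D\ge\tau$ and $p\le1$. Let $\phi(t)=t^2/(2\tau)$ for $0\le t\le\tau$, and $\phi(t)=t-\tau/2$ for $t>\tau$. For $\xi\in\{\pm1\}^D$, let $x^*=R\xi/\sqrt D$.

With probability $1-p$, an example is blank and its loss is zero. Otherwise, draw $z$ by Step 1 of Algorithm 1 with $\eta=1/2$. Let $J_z$ be the projector onto the unerased coordinates, and use the convex loss

$$f(x;z)=\frac{4\epsilon}p\,\phi\big(\|J_zx-Rz/\sqrt D\|\big)=\frac{4\epsilon}p\,\phi\big(\|J_z(x-x^*)\|\big).$$

The gradient has second moment at most $p(4\epsilon/p)^2=\sigma^2$. The risk is $F(x)=4\epsilon\,\mathbb E\phi(\|J_z(x-x^*)\|)$, with the expectation over a nonblank example. It is $H$-smooth and is minimized at $x^*$.

Let $w=x-x^*$ and suppose that $\|w\|\ge\tau$. For $0\le t\le\|w\|$ we have $t\phi'(t)=\min\{t^2/\tau,t\}\ge t^2/\|w\|$. Hence

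$$\langle\nabla F(x),w\rangle\ge\frac{4\epsilon\,\mathbb E\|J_zw\|^2}{\|w\|}=2\epsilon\|w\|.$$

It therefore suffices to show that $\|\hat x-x^*\|\ge\tau$ with probability at least $0.9$.

Since $np\le k/20$, at most $k$ examples are nonblank with probability at least $0.95$. Condition on any such set of nonblank examples. Each coordinate is then never revealed with probability at least $2^{-k}$, independently of the others. Given the data, the unrevealed signs are independent and uniform. So the probability that $\xi_i\hat x_i>0$ for all $i$ is at most

$$(1-2^{-k-1})^D\le e^{-4}<0.05.$$

If $\xi_i\hat x_i\le0$ for some $i$, then $\|\hat x-x^*\|\ge R/\sqrt D\ge\tau$. $\square$

**Remark 2.** Letting $H\to\infty$ shows that no sample bound for stationarity can be independent of both smoothness and dimension. With $\sigma=4\epsilon$, this holds even for convex $\sigma$-Lipschitz losses. In one dimension, the dependence on smoothness can be removed [7].

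## 5 Conclusions and Future Work

When only the population risk is convex, one pass of accelerated stochastic gradient descent is minimax optimal among all learners, in both terms of (1). Convexity of the individual losses reduces the cost of smoothness for finding stationary points from polynomial to polylogarithmic, but does not remove it.

Several questions remain. The encodings of Section 3 have dimension doubly exponential in $T\log M$, and we do not know whether polynomial dimension suffices. For smooth losses and larger $\sigma$, logarithmic factors separate Theorem 3 from the first term of (1). For convex losses, the optimal power of the logarithm in (2) is now known to lie between one and three.

## Appendix A. Proof of Proposition 1

We keep one example for a stretch of the optimization path and then replace it. Huang et al. [9] refresh subsamples along a gradient trajectory in a similar way.

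Let $s=\lfloor\log(HR/\sigma)/(2\log24)\rfloor\ge1$ and $N=ns$. Starting from $x_0=y_0=0$, run for $t=1,\dots,N$

$$x_t=y_{t-1}-\frac1H\nabla f(y_{t-1};z_{\lceil t/s\rceil}),\qquad y_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1}).$$

Let $\varepsilon_t$ be the difference between the gradient used at step $t$ and $\nabla F(y_{t-1})$. For convex $H$-smooth $F$ and arbitrary errors, Schmidt, Le Roux and Bach [14, Proposition 2] proved that

$$F(x_N)-F(x^*)\le\frac{2H}{(N+1)^2}\Big(\|x^*\|+\frac2H\sum_{t=1}^Nt\|\varepsilon_t\|\Big)^2.\tag{11}$$

Fix one stretch, with example $z$. Compare the algorithm with a reference run that starts the stretch in the same state and then uses exact gradients. The reference run is independent of $z$, so Assumption 1 applies at its query points.

Let $d_i$ be the largest root-mean-square distance between the two $x$-sequences during the first $i$ steps of the stretch, with $d_0=0$. The next query points are within $3d_i$ in root mean square. The map $y\mapsto y-\nabla f(y;z)/H$ is $2$-Lipschitz. Hence

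$$d_{i+1}\le6d_i+\frac\sigma H,\qquad\text{so}\qquad d_i\le\frac{(6^i-1)\sigma}{5H}.$$

The gradient error at step $i+1\le s$ of the stretch has root mean square at most $\sigma+6Hd_i\le6^s\sigma$.

By the choice of $s$ and the assumption on $\sigma$, we have $2s^26^s\le24^s\le\sqrt{HR/\sigma}$ and $n^2\le\sqrt{HR/\sigma}$. Thus $N(N+1)6^s\sigma/H\le R$. Applying Minkowski's inequality to (11) gives

$$\mathbb EF(x_N)-F(x^*)\le\frac{8HR^2}{n^2s^2}.\qquad\square$$
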